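# A Short Proof of the Steady-State Causal Value Certificate via Class-Wise Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

A network operator who explores in order to measure a configuration also changes the steady state being measured. The main theorem of Liu and Zhang (2026) bounds, uniformly over configurations, the distance between a clipped doubly robust estimate and the no-exploration value. We prove that theorem from one pointwise identity and one exponential-moment bound. The same bound serves predictable, cross-fitted and mixing scores, so neither block decomposition nor a coupling theorem is needed. For predictable scores, the admissible effective sample size rises from a quarter of the logged windows to all of them. We also prove the accompanying identification–deployment lower bound by one application of Cauchy–Schwarz, with constant $1/16$ in place of $1/100$.

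## 1 Introduction

In the model of Liu and Zhang [1], an operator deploys a global configuration, waits for interacting local controllers to settle, and logs their behavior under some exploration. The quantity of interest is the steady-state value with exploration switched off. Their main result, the *unified deviation certificate* [1, Theorem 1], gives a confidence radius for this value. The radius consists of a sampling term, a calibrated bias budget and a drift allowance.

The original proof, which is the only one we know, writes the error as a five-term telescope and expands its middle term into four more. It treats dependence twice. Predictable scores are handled by Azuma's inequality. Mixing scores are cut into odd and even blocks and coupled to independent copies, with a correction for leftover windows.

Two observations shorten this. First, if the score is compared pointwise with the ideal importance-weighted reward, the bias budgets can be read off one line. Second, the sampling bound needs no independent copies. It is enough to divide the windows into a few classes and center each score on the past of its own class.

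**Contributions.** **(1)** We give a self-contained proof of the certificate that covers both dependence regimes of [1] and both finite and infinite configuration sets. **(2)** The proof halves the best sampling term allowed in [1] for predictable scores, and reduces it by more than a factor $\sqrt2$ for mixing scores. **(3)** We prove the lower bound [1, Theorem 2] without information divergences or a reduction to testing.

Section 2 credits the ideas we use, Section 3 states the hypotheses, Section 4 states the results, and Section 5 concludes. Appendix A contains all proofs. Appendix B checks our hypotheses against those of [1].

## 2 Related Work

**① Doubly robust evaluation.** The score goes back to Robins, Rotnitzky and Zhao [2]. Dudík et al. [3, Lemma 3.2 and Theorem 3.9] combine a product formula for its bias with a martingale inequality. Their contexts are i.i.d. and their target policy is known, so their result does not contain the certificate. Our identity is a pointwise form of that product formula. A conditional-mean version for finite state spaces appears in [1, Appendix G.4.1]. The model, the budgets and the hard family used below all come from [1].

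**② Concentration under dependence.** The block argument in [1] rests on the coupling method of Berbee [4] and Yu [5]. We use the exponential method of Hoeffding [6] and Azuma [7]. Splitting a dependent sum into classes and recombining them by convexity is Hoeffding's idea, developed by Janson [8]. Agarwal and Duchi [9] treat mixing data through lagged conditional means. Closest to our Lemma 2 is the delayed-martingale bound of Abélès, Clerico and Neu [10]. We claim no novelty for this technique. Our point is that it replaces both dependence arguments of [1].

**③ Two-point lower bounds.** The method is due to Le Cam [11]. Our Cauchy–Schwarz step is the one behind his affinity inequality [12, Lemma 2.3], applied directly to the two risks.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Bias | Telescope with a nested expansion | One pointwise identity |
| Predictable scores | Azuma's inequality | Lemma 2 with one class |
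| Mixing scores | Blocks, coupling theorem, Hoeffding's inequality, leftover windows | Lemma 2 with $q$ classes, and Markov's inequality |
| Lower bound | Data processing, KL chain rule, Pinsker's inequality, testing | Cauchy–Schwarz |

## 3 Operational Setup and Calibration Conditions

### 3.1 Logged Scores and the Target Value

Fix a round $t$. The log consists of $n=T_0t$ windows, each holding $N$ node records $(C,A,R)$. Here $C$ is the pre-action context, $A$ is the joint action/exposure treatment, and $|R|\le B_u$. Records within a window may be arbitrarily dependent. We write

$$
\langle x_j\rangle=\frac1n\sum_{j=1}^n x_j,\qquad \nu f=\int f\,d\nu,\qquad h[f](c)=\int f(a,c)\,h(da\mid c).
$$

Dependence on the candidate configuration $z\in\mathcal Z$ is usually suppressed. Without exploration, $z$ has context law $\nu_0$, treatment kernel $g$ and mean response $m$, with $|m|\le B_u$. Its target value is

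$$
W(z)=W_\infty(z;0)=\nu_0\,g[m].
$$

Window $j$ is scored using a fitted probability kernel $\hat g_j$, a fitted response with $|\hat m_j|\le B_u$, and a clipped weight $0\le\hat w_j\le w_{\max}$:

$$
\psi_j=\hat g_j[\hat m_j](C)+\hat w_j(A,C)\,\{R-\hat m_j(A,C)\}.
$$

Let $Y_j$ be the average of $\psi_j$ over the records in window $j$. The estimator is $\widehat W(z)=\langle Y_j\rangle$, and

$$
|Y_j|\le B_u(1+2w_{\max})\le B_\psi:=2B_u(1+w_{\max}).
$$

The *reference law* $P_j$ is the steady-state law of a record in the regime that produced window $j$. It has context law $\nu_j$, treatment kernel $b_j$ and mean response $m_j$. Integrals under $P_j$ hold the fits fixed. As in [1], $m_j$ is assumed to be defined on the target support. Put $V_j=g[m_j]$.

### 3.2 Overlap and Error Budgets

Let $\mathcal Z_0=\mathcal Z$ if $\mathcal Z$ is finite. Otherwise let $\mathcal Z_0$ be a fixed finite $\varepsilon$-net of $\mathcal Z$. For $\delta\in(0,1)$, set

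$$
M=|\mathcal Z_0|,\qquad \operatorname{comp}(\mathcal Z)=\log M,\qquad \alpha=\frac{\delta}{2M},\qquad L=\log\frac1\alpha=\operatorname{comp}(\mathcal Z)+\log\frac2\delta .
$$

The budgets may be random. They are required to be valid on a calibration event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta/2$. Conditions (A1)–(A3) are imposed for each $z\in\mathcal Z_0$.

**(A1) Overlap.** The law $g(\cdot\mid c)$ has a density $w_j(\cdot,c)$ with respect to $b_j(\cdot\mid c)$.

Let $\bar w_j=\min\{w_j,w_{\max}\}$. Define the response residual and the nuisance error by

$$
\rho_j=P_j\{(\hat w_j-w_j)(m_j-m)\},
$$

$$
r_j=\|\hat w_j-\bar w_j\|_{L_2(P_j)}\|\hat m_j-m\|_{L_2(P_j)}+2B_u\,P_j(w_j-w_{\max})_++B_u\,\nu_j\|\hat g_j-g\|_1 .
$$

**(A2) Valid budgets.** On $\mathcal G$,

$$
\langle r_j\rangle\le\epsilon_m\epsilon_\pi+\epsilon_{\rm clip}+\bar\epsilon_{\rm target}+\bar\epsilon_{\rm cfg},
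$$

$$
|\langle\nu_jV_j-\nu_0V_j\rangle|\le\bar\epsilon_{\rm shift},\qquad |\langle\nu_0V_j-W+\rho_j\rangle|\le\epsilon_{\rm exp}.
$$

The sum of the three right-hand sides is the total budget $\bar\epsilon_{\rm tot}$ of [1].

### 3.3 Dependence, Drift and Covering

Given an effective sample size $\underline n_{\rm eff}(z)>0$ and a drift allowance $\hat\kappa(z)$, define

$$
\operatorname{rad}(z)=2B_\psi\sqrt{L/\underline n_{\rm eff}(z)}+\bar\epsilon_{\rm tot}(z)+\hat\kappa(z).
$$

Call $\sigma$-fields $\mathcal H_1,\dots,\mathcal H_n$ a *$q$-splitting* if the windows can be partitioned into $q$ nonrandom classes with the following property. Whenever $i<j$ lie in the same class, $\mathcal H_i\subseteq\mathcal H_j$ and $Y_i$ is $\mathcal H_j$-measurable. No relation between different classes is required.

For predictable scores, take $q=1$ and let $\mathcal H_j$ be the history before window $j$. For cross-fitting, take the folds as classes, and let $\mathcal H_j$ be generated by the training data and the earlier windows of the fold containing $j$.

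**(A3) Certified dependence and drift.** One of the following holds.

*(a) Conditional means.* There is a $q$-splitting such that, on $\mathcal G$,

$$
\underline n_{\rm eff}\le n/q,\qquad \bigl|\langle\mathbb E[Y_j\mid\mathcal H_j]-P_j\psi_j\rangle\bigr|\le\hat\kappa .
$$

*(b) Mixing.* Conditionally on a separate fitting $\sigma$-field, $(Y_j)$ is stationary with mean $\theta$, and $n\beta(q)\le\alpha q$ for some integer $1\le q\le n$. On $\mathcal G$, the pair $(\underline n_{\rm eff},\hat\kappa)$ is calibrated so that

$$
2B_\psi\sqrt{\frac L{\underline n_{\rm eff}}}+\hat\kappa\ \ge\ B_\psi\sqrt{\frac{2q\log(4/\alpha)}n}+\frac{4B_\psi q}n+|\theta-\langle P_j\psi_j\rangle| .\tag{1}
$$

Here $\beta(q)$ is the absolute-regularity coefficient. It is the supremum over $k$ of the total variation distance between the joint law of $(Y_i)_{i\le k}$ and $(Y_i)_{i\ge k+q}$ and the product of their laws. For example, if $\delta\le1/2$, then (1) holds with $\underline n_{\rm eff}=n/q$ and any $\hat\kappa$ that bounds the sum of its last two terms.

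**(A4) Covering, for infinite $\mathcal Z$ only.** On $\mathcal G$, both $\widehat W$ and $W$ are $L_Z$-Lipschitz, and the budget includes the covering remainder. That is, each $z\notin\mathcal Z_0$ has a net point $z'$ within distance $\varepsilon$ such that $\operatorname{rad}(z)\ge\operatorname{rad}(z')+2L_Z\varepsilon$.

## 4 Causal Value Certificates and the Cost of Measurement

### 4.1 The Uniform Certificate

**Theorem 1 (Unified deviation certificate; [1, Theorem 1]).** *Under (A1)–(A4), with probability at least $1-\delta$, every $z\in\mathcal Z$ satisfies*

$$
|\widehat W(z)-W_\infty(z;0)|\le2B_\psi\sqrt{\frac{\operatorname{comp}(\mathcal Z)+\log(2/\delta)}{\underline n_{\rm eff}(z)}}+\bar\epsilon_{\rm tot}(z)+\hat\kappa(z).
$$

The proof is in Appendices A.1–A.3. For predictable scores, [1] requires $\underline n_{\rm eff}\le n/4$, whereas (A3a) allows $\underline n_{\rm eff}=n$. Once the drift allowance is valid, the effective sample size in this regime needs no calibration of its own.

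### 4.2 The Identification–Deployment Lower Bound

Let $W_\infty(z;\eta)$ be the steady-state value at exploration rate $\eta$, and let $z_t$ be the configuration deployed in round $t$.

**Theorem 2 (Frontier; [1, Theorem 2]).** *Fix $T\ge1$ and rates $\eta_1,\dots,\eta_T\in[0,1]$, and put $E=\sum_t\eta_t$. There are two stationary environments, each with two configurations $z^{(0)},z^{(1)}$ and two actions, for which the following holds. For every adaptive selection rule and every estimator $F$ based on the log,*

$$
\max_{\pm}\ \mathbb E_\pm\bigl|F-W^\pm_\infty(z^{(1)};0)\bigr|\ge\frac1{16\sqrt{1+E}},\qquad \sum_{t=1}^T\bigl\{W^\pm_\infty(z_t;0)-W^\pm_\infty(z_t;\eta_t)\bigr\}=\frac E8 .
$$

As in [1], the mixing time may depend on $T$. The proof is in Appendix A.4.

## 5 Conclusion

The certificate follows from comparing the score with an ideal weighted reward and centering it within classes of windows. This removes the coupling argument and treats the dependence regimes together. The lower bound reduces to estimating the bias of a coin from about $1+\sum_t\eta_t$ tosses.

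## Appendix A. Full Proofs

### A.1 The Bias

**Lemma 1.** *On $\mathcal G$, each $z\in\mathcal Z_0$ satisfies $|\langle P_j\psi_j\rangle-W|\le\bar\epsilon_{\rm tot}$.*

*Proof.* Expanding the products verifies the pointwise identity

$$
\psi_j=w_jR+(\hat w_j-w_j)(R-m)+(\hat w_j-w_j)(m-\hat m_j)+\bigl(\hat g_j[\hat m_j]-w_j\hat m_j\bigr).
$$

Integrate under $P_j$. By (A1), $P_j(w_jf)=\nu_j\,g[f]$ for every bounded $f(a,c)$. Hence the first two terms have means $\nu_jV_j$ and $\rho_j$.

In the third term, write $\hat w_j-w_j=(\hat w_j-\bar w_j)-(w_j-w_{\max})_+$. Cauchy–Schwarz and $|m-\hat m_j|\le2B_u$ bound the absolute value of its mean by the first two summands of $r_j$. The fourth term has mean $\nu_j(\hat g_j-g)[\hat m_j]$, which is bounded in absolute value by the last summand. Thus

$$
|P_j\psi_j-\nu_jV_j-\rho_j|\le r_j .
$$

Average over $j$ and add the three inequalities of (A2). ∎

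### A.2 The Fluctuation

**Lemma 2.** *Let $|Y_j|\le B$, let $(\mathcal H_j)$ be a $q$-splitting, and put $D_j=Y_j-\mathbb E[Y_j\mid\mathcal H_j]$. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
|\langle D_j\rangle|\le B\sqrt{2q\log(2/\gamma)/n}.
$$

*Proof.* The function $s\mapsto\log\mathbb E[e^{sD_j}\mid\mathcal H_j]$ and its derivative vanish at $0$. Its second derivative is the variance of $Y_j$ under an exponentially tilted conditional law, and so is at most $B^2$. Therefore $\mathbb E[e^{sD_j}\mid\mathcal H_j]\le e^{s^2B^2/2}$.

Within a class $I$, each $D_i$ with $i<j$ is $\mathcal H_j$-measurable. Conditioning successively from the last index gives $\mathbb E\exp(s\sum_{j\in I}D_j)\le e^{s^2B^2|I|/2}$. Hölder's inequality over the $q$ classes now yields, for every real $\lambda$,

$$
\mathbb E\,e^{\lambda\sum_jD_j}\le\prod_I\Bigl(\mathbb E\,e^{q\lambda\sum_{j\in I}D_j}\Bigr)^{1/q}\le e^{q\lambda^2B^2n/2}.
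$$

Markov's inequality with $\lambda=\pm x/(qB^2)$ gives $\mathbb P(|\langle D_j\rangle|>x)\le2e^{-nx^2/(2qB^2)}$. Choose $x$ so that the right side equals $\gamma$. ∎

### A.3 Proof of Theorem 1

Fix $z\in\mathcal Z_0$. We show that on $\mathcal G$, outside an event of probability at most $\alpha$,

$$
|\widehat W-\langle P_j\psi_j\rangle|\le2B_\psi\sqrt{L/\underline n_{\rm eff}}+\hat\kappa .\tag{2}
$$

**Under (A3a).** Apply Lemma 2 with $\gamma=\alpha$. Since $\log(2/\alpha)\le2L$, it gives

$$
|\langle D_j\rangle|\le2B_\psi\sqrt{qL/n}\le2B_\psi\sqrt{L/\underline n_{\rm eff}} .
$$

Adding the drift bound proves (2).

**Under (A3b).** Work conditionally on the fitting field. The residue classes modulo $q$, with $\mathcal H_j=\sigma(Y_i:i\le j-q)$, form a $q$-splitting. Let $S_j$ be the sign of $d_j=\mathbb E[Y_j\mid\mathcal H_j]-\theta$. It is $\mathcal H_j$-measurable and $|S_jY_j|\le B_\psi$, so the definition of $\beta(q)$ gives

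$$
\mathbb E|d_j|=\mathbb E[S_jY_j]-\mathbb ES_j\,\mathbb EY_j\le2B_\psi\beta(q).
$$

By Markov's inequality, $\langle|d_j|\rangle>4B_\psi q/n$ has probability at most $n\beta(q)/(2q)\le\alpha/2$. Apply Lemma 2 with $\gamma=\alpha/2$. Since $\widehat W-\theta=\langle D_j\rangle+\langle d_j\rangle$, inequality (1) gives (2).

**All configurations.** With probability at least $1-\delta/2-M\alpha=1-\delta$, the event $\mathcal G$ occurs and (2) holds throughout $\mathcal Z_0$. Adding Lemma 1 gives $|\widehat W-W|\le\operatorname{rad}$ on $\mathcal Z_0$. For any other $z$, (A4) gives

$$
|\widehat W(z)-W(z)|\le|\widehat W(z')-W(z')|+2L_Z\varepsilon\le\operatorname{rad}(z).\qquad∎
$$

### A.4 Proof of Theorem 2

**The family.** We use the construction of [1, Appendix D.4] with a larger separation:

$$
p_\pm=\tfrac12\pm\Delta,\qquad\Delta=\frac1{4\sqrt{1+E}}.
$$

Two adjacent nodes share a hidden bit $U$, initially drawn from $\mathrm{Ber}(p_\pm)$. The context is constant, and each node's exposure is the other node's action. Without exploration both nodes play $a_0$. Exploration is uniform on $\{a_0,a_1\}$, so in round $t$ each node independently plays $a_1$ with probability $\eta_t/2$.

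The bit is redrawn independently from $\mathrm{Ber}(p_\pm)$ whenever some node plays $a_1$, or an independent spontaneous event of probability $T^{-2}$ occurs. Each node then earns $1/2$ under $z^{(0)}$ and $U$ under $z^{(1)}$, less $1/4$ if it played $a_1$.

At every exploration rate, the unique stationary law of $U$ is $\mathrm{Ber}(p_\pm)$. Hence $W^\pm_\infty(z^{(1)};0)=p_\pm$, and $W^\pm_\infty(z;0)-W^\pm_\infty(z;\eta)=\eta/8$ for both configurations. This proves the deployment identity.

**The inference bound.** Let $\omega$ consist of the actions, the spontaneous events, and the internal randomness of the selection rule and estimator. Its law is the same in both environments, and it is independent of the sequence of Bernoulli draws. It determines the number $K$ of draws used, including the initial one, and

$$
\mathbb EK\le1+\sum_t(\eta_t+T^{-2})\le2(1+E).
$$

Fix $\omega$. By induction on the round, the log, and hence $F$, is a function of the draws $x\in\{0,1\}^K$. This function is the same in both environments. Let $Q_\pm(x)$ be the probability of $x$, and put

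$$
u=|F-p_+|\,Q_++|F-p_-|\,Q_-,\qquad v=Q_++Q_- .
$$

Each coordinate contributes the factor $p_+p_-=\tfrac14-\Delta^2$ to $Q_+Q_-$. So for every $x$,

$$
uv\ge\bigl(|F-p_+|+|F-p_-|\bigr)Q_+Q_-\ge2\Delta\bigl(\tfrac14-\Delta^2\bigr)^K .
$$

Since $\sum_xv=2$, Cauchy–Schwarz over the $2^K$ values of $x$ gives

$$
\sum_xu\ \ge\ \frac12\Bigl(\sum_x\sqrt{uv}\Bigr)^2\ \ge\ \Delta(1-4\Delta^2)^K\ \ge\ \Delta(1-4\Delta^2K).
$$

Average over $\omega$. The left side becomes the sum of the two risks. Because $4\Delta^2\,\mathbb EK\le1/2$, that sum is at least $\Delta/2$. The larger risk is therefore at least $\Delta/4=1/(16\sqrt{1+E})$. ∎

## Appendix B. Assumptions, Scope and Limitations

Theorem 1 of [1] names its hypotheses in words and specifies them in appendices. We record the correspondence here. No result of [1] is used in Appendix A.

**Scores and overlap.** The range conditions and (A1) are those of [1, B.6–B.8]. The reference laws are those of [1, D.3].

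**Budgets.** The three summands of $r_j$ are the nuisance-product, clipping and target-law errors of [1, B.8]. The term $\bar\epsilon_{\rm cfg}$ pays for any transfer of these bounds from the training law. In [1, B.10], $\bar\epsilon_{\rm shift}$ bounds $\langle|\nu_jV_j-\nu_0V_j|\rangle$. In [1, D.3], $\epsilon_{\rm exp}$ bounds either a quantity at least $\langle|\rho_j|+|\nu_0V_j-W|\rangle$, or the combined signed contribution. In both cases (A2) follows.

**Predictable scores.** The conditions of [1, C.1, D.1, D.3] give (A3a) with $q=1$, under the additional restriction $\underline n_{\rm eff}\le n/4$.

**Mixing scores.** With $k=\lfloor n/(2q)\rfloor\ge1$, the block route in [1, C.1] assumes $2k\beta(q)\le\alpha/2$ and obtains the sampling radius

$$
B_\psi\sqrt{2\log(8/\alpha)/k}+4B_\psi q/n .
$$

It gives no closed formula for $\underline n_{\rm eff}$. We read its calibration requirement as saying that the left side of (1) dominates this radius plus the drift $|\theta-\langle P_j\psi_j\rangle|$. Since $2kq\le n<4kq$, we have $n\beta(q)\le\alpha q$, and the square-root term on the right of (1) is at most $B_\psi\sqrt{\log(4/\alpha)/k}$. Every such calibration therefore satisfies (A3b). If (2) is instead supplied by an external calibration, as [1, B.4] permits, Lemma 1 and the last step of A.3 complete the proof.

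**Covers and failure probabilities.** Condition (A4) spells out the Lipschitz hypothesis and the budgeted remainder of [1, C.1, D.2]. The even division of $\delta$ is that of [1, C.1]. Other divisions also work, because A.3 uses only $\mathbb P(\mathcal G^c)+M\alpha\le\delta$ and, in case (a), $\log(2/\alpha)\le2L$.

**Limitations.** Like the original, the certificate is conditional on valid bias and drift budgets, and it does not say how to obtain them from exploratory logs. We do not revisit the regret theorem or the restricted anytime certificate of [1].

## References

[1] Y. Liu and Z. Zhang. Online causal configuration for networked systems via doubly robust steady-state learning. NeurIPS 2026. arXiv:2611.09665.

[2] J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89:846–866, 1994.

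[3] M. Dudík, D. Erhan, J. Langford and L. Li. Doubly robust policy evaluation and optimization. *Statist. Sci.* 29:485–511, 2014.

[4] H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

[5] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22:94–116, 1994.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[7] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19:357–367, 1967.

[8] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24:234–248, 2004.

[9] A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59:573–587, 2013.

[10] B. Abélès, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. ALT 2025. arXiv:2406.12600.

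[11] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53, 1973.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
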